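# TAIL CALIBRATION AT ALL THRESHOLDS: THE MINIMAX RATE, ATTAINED WITH CONSTANT REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tail calibration is checked at several thresholds, often read off the data, but existing guarantees concern one threshold fixed in advance. We determine how well an online forecaster can be tail calibrated at all thresholds at once. For $n$ outcomes in $[0,1]$ that are at least $1/m$ apart, with $m\ge n^2$, the minimax cumulative error has order $\min\{n,\sqrt{n\log m}\}$. A deterministic aggregation rule attains this rate and adapts to the number of exceedances of each threshold. It also has constant regret against the source forecasts in the continuous ranked probability score (CRPS) and in all its threshold-weighted versions. The lower bound applies to every forecaster, including one that randomizes, knows the law of the data and ignores accuracy. It rests on a new inequality showing that the excess probability integral transforms at different thresholds jointly contain a proper scoring rule. Without a separation condition, no forecaster is asymptotically tail calibrated at the running sample 95th percentile on all sequences. For intermediate order statistics, every forecaster fails on a single stationary ergodic process.

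## 1 INTRODUCTION

A forecast of extremes should be reliable wherever its user draws the line. Quantile-anchored source transfer (QAST; Anonymous, 2026) combines source forecasts while keeping a tail diagnostic, the combined-ratio supremum distance (CRSD), close to that of a baseline. Its threshold must be declared beforehand, it inherits the baseline's errors, and it competes only with modified sources. We ask whether an aggregate can instead be as accurate as the best unmodified source and tail calibrated at every threshold. Example 2.1 shows that there is an obstruction. Our results measure it up to constant factors.

Our approach to the upper bound is defensive forecasting. Each threshold carries bets against the calibration and accuracy of the forecast, and the forecast is chosen to keep the total winnings small. We compute it by a sweep through the thresholds and one scalar bisection. At a threshold with $N$ exceedances, the resulting CRSD has order $\sqrt{\ell/N}$, where $\ell$ is logarithmic in the date and the resolution. An additional term counts outcomes that almost tie with the threshold (Theorem 3.1). Outcomes may be adversarial and need no known bound.

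Our main contribution is the matching lower bound (Theorem 4.2). Sampling noise does not give such a bound, because a forecaster can cancel past errors by misreporting later. Indeed, repeating the last outcome gets the exceedance count right to within one at every threshold. We show that cancellation fails for the severity of exceedances. A particular combination of severity tests at two thresholds has nonnegative expectation under every forecast (Theorem 4.1). We hide the second threshold in a noisy binary search, which gives this combination a positive drift that no forecast can remove.

The obstruction reaches the thresholds used in practice. Theorem 4.3 gives processes on which every forecaster is miscalibrated infinitely often at a running sample quantile. For binary outcomes, by contrast, randomized forecasts can be calibrated on every sequence (Foster & Vohra, 1998).

### 1.1 Related work

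Allen et al. (2025) define tail calibration and its occurrence and severity diagnostics. Wessel et al. (2026) penalize tail miscalibration during training. Shahroudi & Kull (2026) recalibrate at one prespecified threshold from exchangeable data and leave multiple thresholds aside. QAST is the closest online method.

V'yugin & Trunov (2019) obtain constant CRPS regret on a known bounded interval, without calibration. Deshpande et al. (2023) combine online calibration with vanishing average regret. The general framework of Marx et al. (2025) treats continuous calibration payoffs on compact spaces. It gives $O(\sqrt n)$ cumulative error and regret, using a minimax oracle. Our error bound is uniform over thresholds and scales with their exceedance counts, our regret is constant, and no oracle is needed.

The betting argument is due to Vovk et al. (2005), and its use for constant regret to Chernov et al. (2010). Our sweep is modeled on moving-knife division (Dubins & Spanier, 1961) and on bisection over a chain of cuts (Barman & Rathi, 2022). Mineiro & Howard (2023) also pass from a grid to all thresholds by monotonicity.

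Uniform martingale laws of large numbers fail for thresholds (Rakhlin et al., 2015). That failure concerns the true conditional law and does not constrain other forecasters. Qiao & Zheng (2024) show how effective strategic cancellation can be for binary outcomes. Ji & Gu (2026) overcome it and prove an $\Omega(\sqrt n)$ bound for smooth calibration. Their argument is the closest to ours, since it pairs a test of nonnegative drift with a moving outcome law. Our test is new, and our process also yields the factor $\sqrt{\log m}$. Its update is the probabilistic bisection of Horstein (1963).

## 2 FORECASTS AND TAIL CALIBRATION ERRORS

**Forecasting protocol.** On date $t$, $K\ge1$ sources announce cumulative distribution functions (CDFs) $P_{1t},\dots,P_{Kt}$ on $[0,\infty)$. The forecaster issues a CDF $F_t$, and then $Y_t\ge0$ is revealed. Write $\bar F=1-F$ and adopt the convention $0/0=0$. For a measurable weight $\omega:[0,\infty)\to[0,1]$, put
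$$\mathrm{CRPS}_\omega(F,y)=\int_0^\infty\omega(v)\,\big(\bar F(v)-\mathbf 1\{y>v\}\big)^2\,dv .$$
This includes the CRPS and every threshold-weighted CRPS.

When $Y_t>v$, the excess probability integral transform (PIT) is $Z_t(v)=1-\bar F_t(Y_t)/\bar F_t(v)$. With sums over $t\le n$, define
$$N_v=\sum_t\mathbf 1\{Y_t>v\},\qquad D_v=\sum_t\bar F_t(v),\qquad A_v(q)=\sum_t\mathbf 1\{Y_t>v,\ Z_t(v)\le q\}.$$
The *combined error*, *severity error* and CRSD are
$$E_v(n)=\sup_{q\in[0,1]}|A_v(q)-qD_v|,\qquad \Sigma_v(n)=\sup_{q\in[0,1]}|A_v(q)-qN_v|,\qquad \widehat C_v(n)=\frac{E_v(n)}{D_v}.$$
We set $\widehat C_v=\infty$ if $D_v=0<N_v$. Whenever $N_v>0$,
$$\Sigma_v\le 2E_v,\qquad \widehat C_v\ge \Sigma_v/(4N_v).\tag{1}$$
The first inequality uses $|N_v-D_v|\le E_v$. For the second, $\widehat C_v\le1/2$ implies $D_v\le2N_v$, and otherwise $\Sigma_v\le N_v$ suffices. The letters $c$ and $C$ denote positive universal constants.

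**Example 2.1 (Relative protection fails at a sample quantile).** There are random sequences of $2n$ outcomes in $[0,2]$, with a baseline and a source announced before each outcome, such that as $n\to\infty$:

1. the source has total CRPS at most one;
2. the baseline's CRSD tends to zero in probability both at $v=0$ and at the sample 95th percentile;
3. every forecaster with expected total CRPS $o(n)$ has CRSD at least $1/3$ at one of these two thresholds, with probability tending to one.

Thus even protection relative to a baseline can conflict with sublinear regret. Appendix C.1 gives the construction, in which the positive outcomes lie extremely close together.

## 3 AGGREGATION WITH PATHWISE CALIBRATION AT ALL THRESHOLDS

### 3.1 Bets at grid cuts

Fix meshes $1\ge h_1\ge h_2\ge\cdots$, each a power of two. Let $R_t$ be the smallest number in $\{1,2,4,\dots\}$ that exceeds all earlier outcomes. On date $t$, divide $[0,R_t)$ into $L=R_t/h_t$ cells $I_j=[(j-1)h_t,jh_t)$. We choose numbers
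$$1=s_1\ge u_1\ge s_2\ge u_2\ge\cdots\ge s_L\ge u_L>0\tag{2}$$
and issue the step CDF with $\bar F_t=u_j$ on $I_j$ and $\bar F_t=0$ on $[R_t,\infty)$. The auxiliary number $s_j$ serves as the probability of reaching cell $j$.

Let $J$ index the cell containing $Y_t$, with $J=L$ if $Y_t\ge R_t$. Cut $j$ has the triple
$$(s,M,w)=\big(s_j,\ \mathbf 1\{J\ge j\},\ u_J/s_j\big),$$
where $w$ is used only if $M=1$. A threshold $v\in I_j$ has a *lower triple*, that of cut $j$, and an *upper triple*, that of cut $j+1$. In the last cell, the upper triple is $(0,0,0)$.

When $v$ first enters $[0,R_t)$, it receives the following accounts.

- **Score accounts.** Each source $k$ has an account with initial balance $1/K$. With the lower triple and $p=\bar P_{kt}((j-1)h_t)$, its balance is multiplied on each date by
$$\exp\{2(s-M)^2-2(p-M)^2\}.\tag{3}$$
- **Calibration accounts.** For integers $i\ge1$ and $0\le a\le2^i$, let $\varphi_{ia}(z)=\min\{1,(a+1-2^iz)_+\}$. For each pair $(i,a)$, each sign $\sigma=\pm1$ and each of the two triples, there is an account with initial balance $8^{-i}$. From date $2^i$ onward, its balance is multiplied by
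$$1+\sigma2^{-i}\Big\{M\varphi_{ia}(1-w)-s\int_0^1\varphi_{ia}\Big\}.\tag{4}$$

The *capital* is the sum of the balances, integrated over $v\in[0,R_t)$. The **sweep rule** chooses (2) so that the multipliers raise the capital by at most $2^{-t}$, whatever the outcome. Appendix A shows that this is possible and gives the algorithm.

### 3.2 A pathwise bound for the sweep rule

Put
$$Y_n^*=\max\{1,Y_1,\dots,Y_n\},\qquad \ell_n=\log(4nY_n^*/h_n),\qquad B_v(n)=\#\{t\le n:|Y_t-v|\le h_t\}.$$

**Theorem 3.1 (Calibration at all thresholds with constant regret).** *For every sequence of source forecasts and outcomes, every $n\ge1$ and every real $v\ge0$, the sweep rule satisfies*
$$E_v(n)\le C\big\{\sqrt{N_v\,\ell_n}+\ell_n+B_v(n)\big\}.\tag{5}$$
*Simultaneously, for every source $k$ and every weight $\omega$,*
$$\sum_{t\le n}\big\{\mathrm{CRPS}_\omega(F_t,Y_t)-\mathrm{CRPS}_\omega(P_{kt},Y_t)\big\}\le Y_n^*\{1+\log(5K)\}+6\sum_{t\le n}h_t.\tag{6}$$
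*The number of arithmetic operations, exponentials and source evaluations on date $t$ is polynomial in $t$, $K$ and $R_t/h_t$.*

*Proof sketch.* The capital never exceeds $4R_n$. Balances are constant on cells, so none exceeds $4R_n/h_n$. This bounds the calibration errors of the lower and upper triples, which enclose the error at $v$ up to near ties and outcomes beyond the current range. Jensen's inequality applied to the score accounts gives (6). Appendix A contains the full proof. □

### 3.3 Resolution–calibration tradeoff

Since $D_v\ge N_v-E_v$, inequality (5) gives
$$\widehat C_v(n)\le C\Big\{\sqrt{\ell_n/N_v}+B_v(n)/N_v\Big\}\qquad\text{once }N_v\ge C\{\ell_n+B_v(n)\}.$$
A finer mesh reduces $B_v$ at a logarithmic cost in $\ell_n$. If $h_t$ is the largest power of two not exceeding $t^{-2}$, the last term of (6) is below $10$ and $\ell_n=O(\log(2nY_n^*))$. For outcomes recorded on a lattice, $B_v$ is then bounded uniformly over $n$ and over thresholds midway between lattice points.

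## 4 LOWER BOUNDS AND THE MINIMAX RATE

In this section a forecaster may issue arbitrary CDFs, use independent randomization and know the law of the outcomes.

### 4.1 An inequality for excess PITs

Let $\mathcal S$ be the set of nondecreasing functions $S:(0,1)\to[0,1]$. We read $S(s)$ as the forecast probability of exceeding the point whose true exceedance probability is $s$, both conditional on exceeding a base threshold. The correct forecast is the identity, $\mathrm{id}$. Define
$$\psi(w)=w\log w+\frac{1-w}2,\qquad \lambda_S(s,a)=\mathbf 1\{s<a\}\Big(\frac{S(s)}{S(a)}-\frac12\Big),$$
$$\Phi(S)=\int_0^1\psi(S(s))\,ds+\int_0^1\!\!\int_0^1\lambda_S(s,a)\,ds\,da .$$
The function $\psi$ has mean zero on $[0,1]$ and total variation $2e^{-1/2}-1/2<1$. The first term of $\Phi$ therefore tests uniformity of the excess PIT at the base threshold. The second tests it at a threshold drawn independently from the outcome's own law.

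**Theorem 4.1 (Severity tests contain a proper score).** *For every $S\in\mathcal S$ we have $\Phi(S)\ge0$, with equality if and only if $S=\mathrm{id}$. If $\Phi(S_k)\to0$, then $S_k\to\mathrm{id}$ uniformly.*

Appendix B.1 writes $\Phi$ as a sum of two entropy terms. One consequence concerns the population definition of Allen et al. (2025) and needs no extreme-value assumption.

**Corollary 4.1 (Uninformed forecasts cannot imitate tail calibration).** *Let $Y$ have continuous CDF $G$ with upper endpoint $x_Y$, and let the random CDF $F$ be independent of $Y$. Suppose that the law of $Z(v)$ given $Y>v$ tends to the uniform law as $v\uparrow x_Y$. Then*
$$\sup_{y>v}\left|\frac{\bar F(y)}{\bar F(v)}-\frac{\bar G(y)}{\bar G(v)}\right|\to0\quad\text{in probability.}$$

### 4.2 The minimax rate

Let $\mathcal Y_{n,m}$ be the set of sequences in $[0,1]^n$ whose entries are pairwise at least $1/m$ apart.

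**Theorem 4.2 (Minimax tail calibration error).** *There is a universal $n_0$ such that, for all $n\ge n_0$ and $m\ge n^2$,*
$$c\min\{n,\sqrt{n\log m}\}\ \le\ \inf_{\text{forecasters}}\ \sup_{y\in\mathcal Y_{n,m}}\mathbb E\sup_{v\ge0}E_v(n)\ \le\ C\min\{n,\sqrt{n\log m}\}.$$
*The same bounds hold with $\Sigma_v$ in place of $E_v$. The sweep rule attains the upper bound on every sequence, with regret at most $3+\log(5K)$ in every $\mathrm{CRPS}_\omega$. The lower bound is witnessed by one law on $\mathcal Y_{n,m}$ that does not depend on the forecaster.*

Abandoning accuracy therefore cannot improve the rate. Severity errors ignore outcomes equal to zero, so the lower bound persists when the $n$ outcomes are rare events placed among any number of zeros.

*Proof sketch.* Draw a hidden threshold $V$. Given the past, each outcome has the posterior law of $V$, and it falls on the same side of the posterior median as $V$ with probability $(1+\eta)/2$. A forecast close to the posterior incurs a drift of order $\eta$ in the two tests that make up $\Phi$. Any other forecast incurs such a drift by Theorem 4.1. The posterior stays diffuse at resolution $1/m$ while $n\eta^2\le c\log m$. Appendix B gives the details. □

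### 4.3 Failure at sample quantiles

Let $k_n\to\infty$ be integers with $k_{n+1}-k_n\in\{0,1\}$ and $k_n\le n/5$ for large $n$. Let $\hat v_n$ be the $(k_n+1)$-th largest of $Y_1,\dots,Y_n$. This covers the sample 90th, 95th and 99th percentiles, as well as intermediate order statistics.

**Theorem 4.3 (No universal tail calibration at sample quantiles).** *For every such sequence $(k_n)$, there is a nonnegative process $(Y_t)$ on which every forecaster satisfies*
$$\limsup_{n\to\infty}\widehat C_{\hat v_n}(n)\ge c\quad\text{almost surely.}$$
*If $k_n=\lfloor n^\theta\rfloor$ with $0<\theta<1$, the process can be chosen stationary and ergodic.*

Appendix B.4 gives the proof.

## 5 DISCUSSION

The limit on tail calibration at all thresholds is set by the resolution of the data. With $\log m$ of smaller order than $n$, calibration is attainable, and the optimal rate is compatible with constant regret. With unlimited resolution, calibration is unattainable, and protection relative to a baseline conflicts with sublinear regret.

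Several limitations remain. The lower-bound constant comes from compactness and is not explicit. The sweep rule issues step CDFs, and its operation count assumes exact real arithmetic and is polynomial in the number of cells. Its CRSD bound is informative only after enough exceedances, whereas QAST gives its relative guarantee from the first date. We have not evaluated the rule on data.

## APPENDIX

Appendix A proves Theorem 3.1, Appendix B proves Theorems 4.1–4.3, and Appendix C treats Example 2.1 and Corollary 4.1.

## A THE SWEEP RULE: PROOF OF THEOREM 3.1

### A.1 Computing the forecast

**Lemma A.1 (Sweep).** *Let $\Lambda\ge1$ and $0<\delta<1$. Let $\gamma_1,\dots,\gamma_L:[0,1]^2\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz in each argument and piecewise linear in the first, with knots in a given finite set $\mathcal W$. There are numbers as in (2) such that*
$$\sum_{i\le j}\gamma_i(u_j/s_i,s_i)\le\sum_{i\le L}s_i\int_0^1\gamma_i(w,s_i)\,dw+\delta\qquad(1\le j\le L).\tag{7}$$
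*They can be found with a number of evaluations and operations polynomial in $L$, $|\mathcal W|$ and $\log(\Lambda/\delta)$.*

*Proof.* Put $\epsilon=\delta/(7L\Lambda)$.

*One sweep.* Fix a level $x\in[-2L\Lambda,2L\Lambda]$ and set $s_1=1$. Given $s_1,\dots,s_j$, define
$$f_j(r)=\sum_{i\le j}\gamma_i(rs_j/s_i,s_i),\qquad \mu_j(\rho)=\min_{r\in[\rho,1]}f_j(r)+\epsilon\rho .$$
The function $\mu_j$ is continuous and increases with slope at least $\epsilon$. Let $\rho_j$ be the point of $[\epsilon,1]$ at which $\mu_j$ is closest to $x$. Then
$$\rho_j>\epsilon\ \Rightarrow\ \mu_j(\rho_j)\le x,\qquad \rho_j<1\ \Rightarrow\ \mu_j(\rho_j)\ge x.\tag{8}$$
Let $r_j$ minimize $f_j$ on $[\rho_j,1]$, and set $u_j=r_js_j$ and $s_{j+1}=\rho_js_j$. These numbers satisfy (2). Each $f_j$ is piecewise linear with at most $L|\mathcal W|$ knots, so a sweep takes polynomially many operations.

*Choosing the level.* Let $\Delta(x)=\max_j\mu_j(\epsilon)-x$. Since $|f_j|\le L\Lambda$, we have $\Delta(-2L\Lambda)>0>\Delta(2L\Lambda)$. Compare sweeps at levels $x$ and $x'$, and put
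$$d_j=|x-x'|+2L\Lambda\sum_{i<j}|\rho_i-\rho_i'|.$$
Both $s_i$ and $s_j/s_i$ are products of some of $\rho_1,\dots,\rho_{j-1}$. Hence $\mu_j-x$ and $\mu_j'-x'$ differ uniformly by at most $d_j$. If $\rho_j>\rho_j'$, then (8) gives
$$\epsilon(\rho_j-\rho_j')\le\mu_j(\rho_j)-\mu_j(\rho_j')\le x-\mu_j(\rho_j')\le d_j,$$
and the other order is symmetric. Thus $d_{j+1}\le(1+2L\Lambda/\epsilon)d_j$, and $\Delta$ is Lipschitz with constant $(1+2L\Lambda/\epsilon)^L$. Bisection finds $x$ with $|\Delta(x)|\le\epsilon^2$ in $O(L\log(L\Lambda/\epsilon))$ sweeps.

*Verification.* At this level, (8) and $\Delta(x)\le\epsilon^2$ give $\mu_j(\rho_j)\le x+\epsilon^2$. The left side of (7) is $f_j(r_j)=\mu_j(\rho_j)-\epsilon\rho_j$, so it is at most $x$.

The sum on the right of (7) equals $\int_0^1f$, where $f(u)=\sum_{i\le L}\mathbf 1\{u\le s_i\}\gamma_i(u/s_i,s_i)$. On each nonempty interval $(s_{j+1},s_j]$, (8) gives $f(u)=f_j(u/s_j)\ge x-\epsilon$. An index attaining the maximum in $\Delta$ has $\mu_j(2\epsilon)\ge\mu_j(\epsilon)+\epsilon^2\ge x$, so $s_{L+1}\le\rho_j\le2\epsilon$. On $[0,s_{L+1}]$ we have $f\ge-L\Lambda\ge x-3L\Lambda$. Therefore $\int_0^1 f\ge x-\epsilon-6L\Lambda\epsilon\ge x-\delta$. □

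### A.2 Bounding the capital

**Lemma A.2.** *The sweep rule is well defined and has the stated operation count. After date $n$, the capital is at most $4R_n$ and every balance is at most $4R_n/h_n$.*

*Proof.* Suppose $M$ is Bernoulli with mean $s$ and $w$ is independent and uniform. Then (4) has mean one. The exponent in (3) equals $4(p-s)(M-s)-2(p-s)^2$, so (3) has mean at most one by Hoeffding's bound $\mathbb Ee^{x(M-s)}\le e^{x^2/8}$.

Let $\beta_j(s,M,w)$ be the change in capital from all accounts that use cut $j$ on date $t$. It does not depend on $w$ when $M=0$. Put $\gamma_j(w,s)=\beta_j(s,1,w)-\beta_j(s,0)$. Balances are positive, so the preceding paragraph gives
$$\beta_j(s,0)+s\int_0^1\gamma_j(w,s)\,dw\le0\qquad(0\le s\le1).$$
Apply Lemma A.1 with $\delta=2^{-t}$. For every value of $J$, the total change is
$$\sum_{i\le J}\gamma_i(u_J/s_i,s_i)+\sum_{i\le L}\beta_i(s_i,0)\le2^{-t}.$$

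The initial balances at one threshold sum to $1+4\sum_{i\ge1}(2^i+1)8^{-i}<3$. The capital after date $n$ is therefore at most $3R_n+1\le4R_n$. The partitions are nested, so all thresholds in a cell of date $n$ have the same balances. This proves the bound on each balance.

Finally, each cell has $O(K+t)$ active accounts. Their multipliers are bounded and Lipschitz with universal constants, and are piecewise linear in $w$ on a common grid of at most $t+1$ knots. Thus Lemma A.1 applies with $\Lambda=O(R_t)$. □

### A.3 Calibration

*Proof of (5).* Fix $n$ and $v$, and write $\ell=\ell_n>1$. Note that $R_n\le R_{n+1}\le2Y_n^*$. If $v\ge R_n$, then $D_v=0$ and $N_v\le1$, so assume $v<R_n$.

Use the superscript $-$ for the lower triple and $+$ for the upper triple. Summing over dates $t\le n$ with $v<R_t$, put
$$N^\pm=\sum_tM_t^\pm,\qquad D^\pm=\sum_ts_t^\pm,\qquad H^\pm(q)=\sum_tM_t^\pm\mathbf 1\{1-w_t^\pm\le q\}-qD^\pm.$$

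*Errors of the triples.* Fix a side and an integer $i$ with $2\le2^i\le8n$. Let $\chi_t$ be the expression in braces in (4). Then $|\chi_t|\le1$ and $\chi_t^2\le M_t^\pm+s_t^\pm$. We use Lemma A.2, both signs $\sigma$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
$$2^{-i}\Big|\sum_{t\ge2^i}\chi_t\Big|-4^{-i}(N^\pm+D^\pm)\le\log(8^i\cdot4R_n/h_n)\le6\ell .$$
The dates before $2^i$ add at most $2^i$ to $|\sum_t\chi_t|$.

The indicator of $[0,q]$ lies between the functions $\varphi_{ia}$ with $a=\lfloor2^iq\rfloor-1$ and $a=\lceil2^iq\rceil$, where $\varphi_{i,-1}=0$. Their integrals are within $2\cdot2^{-i}$ of $q$. Hence
$$\sup_q|H^\pm(q)|\le8\cdot2^i\ell+2^{-i}(N^\pm+3D^\pm).$$
Taking $i=3$ and $q=1$ yields $D^\pm\le2N^\pm+103\ell$. Taking next the smallest $i\ge1$ with $4^i\ge N^\pm/\ell$ yields
$$\sup_q|H^\pm(q)|\le23\sqrt{N^\pm\ell}+171\ell.\tag{9}$$

*Passing to $v$.* Call a date exceptional if $Y_t\ge R_t$ or if $Y_t$ lies in the cell of $v$. Each date of the first kind at least doubles $R_t$. The number $e$ of exceptional dates is thus at most $\log_2(2Y_n^*)+B_v(n)\le2\ell+B_v(n)$.

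On every date with $v<R_t$, we have $s_t^+\le\bar F_t(v)\le s_t^-$. If such a date is not exceptional, then $M_t^\pm=\mathbf 1\{Y_t>v\}$, and on an exceedance $1-w_t^+\le Z_t(v)\le1-w_t^-$. A date with $v\ge R_t$ has $\bar F_t(v)=0$, and is an exceedance only if it is exceptional. Consequently,
$$H^-(q)-e\le A_v(q)-qD_v\le H^+(q)+e,\qquad N^\pm\le N_v+e.$$
Combining these inequalities with (9) and $2\sqrt{e\ell}\le e+\ell$ proves (5). □

### A.4 Regret

*Proof of (6).* For $v<R_n$, let $r_k(v)$ be the sum of $(s-M)^2-(p-M)^2$ in (3) over the dates with $v<R_t$. The corresponding balance is $e^{2r_k(v)}/K$. Lemma A.2 and Jensen's inequality give
$$\int_0^{R_n}\omega r_k\le\frac12\int_0^{R_n}\log(1+e^{2r_k})\le\frac{R_n}2\log(1+4K)\le Y_n^*\log(5K).$$

We compare this with the actual regret on date $t$. On a cell $I_j$ with $j\ne J$, we have $M=\mathbf 1\{Y_t>v\}$. The two integrands differ there by at most
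$$2(s_j-u_j)+2\{\bar P_{kt}((j-1)h_t)-\bar P_{kt}(jh_t)\},$$
and these quantities sum to at most $4$. On $I_J$ they differ by at most $2$. The integrated difference is therefore at most $6h_t$.

For $v\ge R_t$, the forecast loses $\mathbf 1\{Y_t>v\}$. For each $v$ this happens at most once, and only if $v<Y_n^*$. These losses total at most $Y_n^*$. □

## B LOWER-BOUND PROOFS

### B.1 The inequality and its perturbation

*Proof of Theorem 4.1.* Put $Q(a)=2\int_0^aS$ and $w=Q(1)$. Integrating $\lambda_S$ in $s$ gives
$$\Phi(S)=\frac14+\int_0^1\Big(S\log S-\frac S2+\frac{Q}{2S}\Big).$$
If $S\equiv0$, this equals $1/4$. Otherwise let $s_0=\inf\{s:S(s)>0\}$. The integrand vanishes on $(0,s_0)$. On $(s_0,1)$ set $z=Q/S^2>0$, so that
$$S\log S-\frac S2+\frac Q{2S}=\frac S2(z-1-\log z)+\frac S2\log Q .$$
Since $Q'=2S$ almost everywhere, the last term integrates to $(w\log w-w)/4$. Therefore
$$\Phi(S)=\int_{s_0}^1\frac S2\,(z-1-\log z)+\frac14\,(w\log w-w+1).$$
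Both terms are nonnegative, and both vanish at the identity. Conversely, if both vanish, then $w=1$ and $(\sqrt Q)'=z^{-1/2}=1$ almost everywhere on $(s_0,1)$. Thus $Q(a)=(a-s_0)^2$ there, $s_0=0$, and $S=\mathrm{id}$ by monotonicity.

Now suppose $\Phi(S_k)\to0$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $S\in\mathcal S$. Along it, $\liminf\lambda_{S_k}\ge\lambda_S$. Indeed, the ratios converge where $S(a)>0$, and the ratio for $S$ takes its least possible value, zero, where $S(a)=0$. Fatou's lemma gives $\Phi(S)\le0$, so $S=\mathrm{id}$. Hence $S_k\to\mathrm{id}$ pointwise, and monotonicity makes the convergence uniform. □

Let $\zeta(s)=1$ for $s>1/2$ and $\zeta(s)=-1$ otherwise. Put $\Gamma(S)=\iint\lambda_S(s,a)\zeta(s)\zeta(a)\,ds\,da$.

**Lemma B.1 (Unavoidable drift).** *There is $\eta_0\in(0,1/10]$ such that $\Phi(S)+\eta\Gamma(S)\ge\eta/16$ for all $S\in\mathcal S$ and $0<\eta\le\eta_0$.*

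*Proof.* For $S=\mathrm{id}$, the integral over $s$ is $0$ when $a\le1/2$ and $1/2-1/(4a)$ when $a>1/2$. Thus $\Gamma(\mathrm{id})=(1-\log2)/4>1/16$. By Theorem 4.1 and dominated convergence, there is $\eta_0\in(0,1/10]$ such that $\Phi(S)\le\eta_0$ implies $\Gamma(S)\ge1/16$. For such $S$ the claim follows from $\Phi\ge0$. For all other $S$, the bound $|\Gamma|\le1/4$ gives $\Phi+\eta\Gamma\ge3\eta/4$. □

### B.2 A process with a hidden threshold

Fix $0<\eta\le\eta_0$. Let $V$ be uniform on $(0,1)$ and set $g_1\equiv1$. Given a positive density $g_t$ on $(0,1)$, write $\bar G_t(x)=\int_x^1g_t$ and $\zeta_t=\zeta\circ\bar G_t$. Conditionally on $V$ and $X_{<t}$, draw $X_t$ from the density
$$g_t(x)\{1+\eta\zeta_t(V)\zeta_t(x)\},$$
and then set
$$g_{t+1}(x)=g_t(x)\{1+\eta\zeta_t(X_t)\zeta_t(x)\}.$$
Both are densities because $\int g_t\zeta_t=0$. By induction and Bayes' rule, $g_t$ is the conditional density of $V$ given $X_{<t}$. Hence, given $X_{<t}$,
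$$(\bar G_t(X_t),\bar G_t(V))\ \text{ has density }\ 1+\eta\zeta(s)\zeta(a)\ \text{ on }(0,1)^2.\tag{10}$$
In particular, $\zeta_t(X_t)$ is a fair sign given $X_{<t}$, which implies
$$\mathbb E\int_0^1g_t^2=(1+\eta^2)^{t-1}.\tag{11}$$

For a horizon $n$ and an integer $b\ge1$, define
$$\pi_t(x)=\frac{\lfloor bx\rfloor+t/n}{b},\qquad Y_t=\pi_t(X_t),\qquad v_*=\frac{\lfloor bV\rfloor+1}{b}.$$
The outcomes lie in $(0,1]$ and are at least $1/(bn)$ apart. For $b=\infty$, take $\pi_t=\mathrm{id}$ and $v_*=V$.

**Lemma B.2 (Two-threshold lower bound).** *Every forecaster satisfies*
$$\mathbb E\{\Sigma_0(n)+\Sigma_{v_*}(n)\}\ge n\Big(\frac\eta{16}-\frac{e^{\eta^2n}}{b}\Big).$$

*Proof.* Condition on the forecaster's randomization, so that $F_t$ is determined by $X_{<t}$. Define
$$\Xi_t=\psi(1-Z_t(0))+\mathbf 1\{Y_t>v_*\}\{1/2-Z_t(v_*)\}.$$
For an absolutely continuous function $\phi$ with mean zero on $[0,1]$,
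$$\sum_{t:Y_t>v}\phi(Z_t(v))=-\int_0^1\phi'(q)\{A_v(q)-qN_v\}\,dq .$$
Both tests in $\Xi_t$ have mean zero and total variation at most one. Thus $\sum_t\Xi_t\le\Sigma_0+\Sigma_{v_*}$.

The function $S_t=(\bar F_t\circ\pi_t\circ\bar G_t^{-1})/\bar F_t(0)$ belongs to $\mathcal S$ and is determined by $X_{<t}$. Write $s=\bar G_t(X_t)$ and $a=\bar G_t(V)$. The first term of $\Xi_t$ is $\psi(S_t(s))$. For the second term there are three cases.

- If $Y_t>v_*$, then $s<a$. Since $v_*\ge\pi_t(V)$, we have $1-Z_t(v_*)\ge S_t(s)/S_t(a)$, with both sides zero if $\bar F_t(v_*)=0$. The term is at least $\lambda_{S_t}(s,a)$.
- If $X_t\le V$, both the term and $\lambda_{S_t}(s,a)$ vanish.
- Otherwise $b<\infty$ and $\lfloor bX_t\rfloor=\lfloor bV\rfloor$. The term is zero, while $\lambda_{S_t}(s,a)\le1/2$.

By (10) and Cauchy–Schwarz, the last case has conditional probability at most
$$(1+\eta)\sum_{j=1}^b\Big(\int_{(j-1)/b}^{j/b}g_t\Big)^2\le\frac2b\int_0^1g_t^2 .$$
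Using (10) again,
$$\mathbb E[\Xi_t\mid X_{<t}]\ge\Phi(S_t)+\eta\Gamma(S_t)-\frac1b\int_0^1g_t^2 .$$
Apply Lemma B.1 and (11), and sum over $t$. □

### B.3 Proof of Theorem 4.2

For the upper bound, use a constant mesh $h\in(1/(8m),1/(4m)]$. On $\mathcal Y_{n,m}$ we have $B_v\le1$, $Y_n^*=1$, $\ell_n\le C\log m$ and $6nh\le2$. Theorem 3.1, the trivial bound $E_v\le n$, and (1) give the claims.

For the lower bound, take
$$b=\lfloor m/n\rfloor\ge n,\qquad \eta=\min\big\{\eta_0,\tfrac12\sqrt{(\log b)/n}\big\}.$$
The process of Appendix B.2 takes values in $\mathcal Y_{n,m}$. We have $e^{\eta^2n}/b\le b^{-3/4}$, while $\eta\ge\min\{\eta_0,b^{-1/2}/2\}$ for $b\ge3$. For a large enough universal $n_0$, it follows that $b^{-3/4}\le\eta/32$. Lemma B.2 then gives $\mathbb E\sup_v\Sigma_v\ge n\eta/64$. Since $b\ge\sqrt m/2$, this is at least $c\min\{n,\sqrt{n\log m}\}$. Inequality (1) transfers the bound to $E_v$. □

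### B.4 Proof of Theorem 4.3

Use the process of Appendix B.2 with $\eta=\eta_0$, $b=\infty$ and horizon $T$.

*The hidden threshold has many exceedances.* Put $\alpha_t=\zeta_t(V)$ and $\xi_t=\zeta_t(X_t)$. Then $\mathbb E[\xi_t\mid X_{<t}]=0$ and $\mathbb E[\xi_t\mid V,X_{<t}]=\eta\alpha_t$. Each of $\sum_t\xi_t$, $\sum_t(\xi_t-\eta\alpha_t)$ and $\sum_t(\alpha_t\xi_t-\eta)$ is thus a martingale with bounded increments in a suitable filtration, and is $O_p(\sqrt T)$. So is $\sum_t\alpha_t$, by subtraction. Since $\alpha_t=1$ and $\xi_t=-1$ imply $X_t>V$,
$$N_V\ge\frac14\sum_{t\le T}(1+\alpha_t)(1-\xi_t)=\frac{1-\eta}4\,T+O_p(\sqrt T).$$
Hence $N_V\ge0.21T$ with probability tending to one.

*Bad blocks.* Given lengths $T_i\to\infty$, a *block of type $i$* is the sequence
$$i+X_1,\ \dots,\ i+X_{T_i},\ i+V,\ i,$$
generated from a fresh copy of the process. Call it *bad* if $N_V\ge0.21T_i$ and the severity error over its first $T_i$ dates is at least $\eta T_i/64$ at threshold $i$ or at threshold $i+V$.

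Lemma B.2 applies after translation, conditionally on everything before the block. The sum of the two severity errors has conditional mean at least $\eta T_i/16$ and is at most $2T_i$. It therefore reaches $\eta T_i/32$ with conditional probability at least $\eta/64$. For large $i$, the block is bad with conditional probability at least $\eta/100$.

*Exposed blocks.* Call a block of type $i$ *exposed* if two conditions hold:

- $k_n\le0.21T_i$ on the date when the block ends;
- no other block of type at least $i$ has begun by the first date with $k_n=T_i+1$.

After an exposed block, $k_n$ takes every integer value in $[0.21T_i,T_i+1]$. If the block is also bad, then $\hat v_n=i+V$ on a date with $k_n=N_V$, and $\hat v_n=i$ on the first date with $k_n=T_i+1$. On both dates all exceedances belong to the block. The extra outcome $i+V$ changes the severity error at $i$ by at most one. By (1), on one of these dates,
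$$\widehat C_{\hat v_n}(n)\ge\frac{\eta T_i/64-1}{4(T_i+1)}\ge\frac\eta{300}\qquad\text{for large }i.$$

Suppose that the arrangement of the blocks is independent of their contents and that infinitely many blocks are exposed. Condition on the arrangement. Lévy's conditional Borel–Cantelli lemma shows that infinitely many exposed blocks are bad, almost surely. It remains to construct such arrangements.

*General $k_n$.* Place blocks of types $1,2,\dots$ in order. Since eventually $k_n\le n/5$, we can choose each $T_i$ so large that $k_n\le0.21T_i$ when block $i$ ends. Follow the block with zeros until $k_n=T_i+1$. Every block is then exposed.

*The stationary case.* Let $k_n=\lfloor n^\theta\rfloor$, and put
$$T_i=2^{2^i},\qquad n_i=\lfloor(T_i/5)^{1/\theta}\rfloor,\qquad n_i'=\lceil(T_i+1)^{1/\theta}\rceil.$$
Choose $i_0$ with $\sum_{i\ge i_0}1/n_i<1$. Concatenate independent cycles, each of which is a block of type $i\ge i_0$ with probability $1/n_i$ and a single zero otherwise. The mean cycle length $\mu$ is finite because $\sum_{i\ge i_0}T_i/n_i<\infty$. The stationary version of this regenerative process is ergodic, being a factor of a Kakutani tower over an iid sequence. It consists of one partial cycle followed by iid complete cycles.

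Let $\mathcal E_i$ be the event that exactly one of the first $n_i'$ complete cycles has type at least $i$, and that this cycle has type $i$ and index at most $n_i/(2\mu)$. Then
$$\mathbb P(\mathcal E_i)=\frac{\lfloor n_i/(2\mu)\rfloor}{n_i}\Big(1-\sum_{j\ge i}\frac1{n_j}\Big)^{n_i'-1}.$$
This stays bounded away from zero for large $i$, since $n_i'=O(n_i)$ and $\sum_{j\ge i}1/n_j=O(1/n_i)$. Thus $\mathcal E_i$ occurs infinitely often with positive probability. That event is unaffected by changing finitely many cycle types, so it has probability one by Kolmogorov's zero–one law.

By the strong law of large numbers, cycles of index at most $n_i/(2\mu)$ end before date $n_i$ for all large $i$. The first $n_i'$ complete cycles extend at least to date $n_i'$, and the initial partial cycle has a finite type. Hence every occurrence of $\mathcal E_i$ with $i$ large supplies an exposed block. □

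## C THE EXAMPLE AND THE POPULATION COROLLARY

### C.1 Verification of Example 2.1

Let $n$ be divisible by ten and put $\varepsilon=n^{-2}$. With independent uniform variables $U_i$, set $x_0=1$ and $x_i=x_{i-1}+\varepsilon^iU_i$. The outcomes are $Y_{2i-1}=x_i$ and $Y_{2i}=0$. The sample 95th percentile is $\hat v=x_{0.9n}$, which has $n/10$ exceedances.

The source issues the uniform law on $[1,1+\varepsilon]$ on odd dates and a point mass at zero on even dates. Its total CRPS is at most $2n\varepsilon\le1$.

On date $2i-1$, the baseline puts mass $1-\varepsilon$ at zero and mass $\varepsilon$ uniformly on $[x_{i-1},x_{i-1}+\varepsilon^i]$. On date $2i$, it is uniform on $[x_{i-1},x_i]$. At both $v=0$ and $v=\hat v$, its excess PITs are the corresponding $U_i$, and $|D_v-N_v|\le n\varepsilon$. Its CRSD therefore tends to zero at both thresholds.

Now take any forecaster with expected total CRPS $o(n)$. On odd dates its loss is at least $F_t(0)^2$, so $\sum_iF_{2i-1}(0)=o_p(n)$ by Cauchy–Schwarz. Given the past, $x_i$ has density at most $\varepsilon^{-i}$. Also $x_n-x_i\le2\varepsilon^{i+1}$, so the expected mass of $F_{2i-1}$ in $(x_i,x_n]$ is at most $2\varepsilon$. Finally, $\bar F_t(Y_t)\ge1-Z_t(0)-F_t(0)$ on odd dates. Together these facts give
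$$D_{\hat v}\ge\sum_i\bar F_{2i-1}(x_n)\ge\sum_i\{1-Z_{2i-1}(0)\}-o_p(n)=\int_0^1A_0(q)\,dq-o_p(n).$$
If $\widehat C_0\le1/3$, the integral is at least $D_0\int_0^1(q-1/3)_+\,dq=2D_0/9$, and $D_0\ge n-o_p(n)$. In that case
$$\widehat C_{\hat v}\ge1-N_{\hat v}/D_{\hat v}\ge0.55-o_p(1).\qquad\square$$

### C.2 Proof of Corollary 4.1

Let $d(v)$ be the Kolmogorov distance between the uniform law and the law of $Z(v)$ given $Y>v$. The limit law is continuous, so $d(v)\to0$. For $s\in(0,1)$, let $y_v(s)$ be the smallest point with $\bar G(y_v(s))=s\bar G(v)$. For uniform $s$, this point has the law of $Y$ given $Y>v$. Put $S_v(s)=\bar F(y_v(s))/\bar F(v)$.

Independence and integration by parts give
$$\mathbb E\int_0^1\psi(S_v)=\mathbb E[\psi(1-Z(v))\mid Y>v]\le d(v),$$
$$\mathbb E\int_0^1\lambda_{S_v}(s,a)\,ds=a\,\mathbb E\big[1/2-Z(y_v(a))\mid Y>y_v(a)\big]\le d(y_v(a)).$$
Hence $\mathbb E\Phi(S_v)\le2\sup_{v\le v'<x_Y}d(v')\to0$. Theorem 4.1 and Markov's inequality show that $\|S_v-\mathrm{id}\|_\infty\to0$ in probability. By monotonicity of $\bar F$, this norm bounds the supremum in the corollary. □
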